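# The Environment Cost of Rebalancing in Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Class proportions usually differ across domains, so invariant risk minimization (IRM) is often run on rebalanced data. Wang and Veitch showed that this variant, g-IRM, suits anti-causal problems, where it relaxes conditional distributional invariance. What is lost in the relaxation, and what more is lost if the rebalancing is learned from data? We answer both questions for arbitrary measurable representations, when domains differ through a confounder with $k$ states and the label shift has rank $r\ge2$. IRM and distributional invariance extend from $k$ generic training environments to all environments. For g-IRM the exact number is $k+\lceil (k-1)/(r-1)\rceil$. Every smaller design can fail, and from this number on g-IRM generically equals the invariance it was meant to relax. Learning the rebalancing removes the need to know the causal direction. It costs exactly one more environment when $k$ is large relative to $r$, which includes binary labels with any $k\ge3$, and exactly two more when $r=k\ge3$. The environments beyond the first $k$ can be made by pooling existing data.

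## 1 Introduction

A common response to domain shift is to learn a representation $\phi(X)$ on which one predictor of the label $Y$ is optimal in every training environment [ABGL19]. When the label distribution varies across environments, this can mean three things.

- **IRM.** The same logits are optimal in every environment.
- **IRM with rebalancing (g-IRM).** The same logits are optimal once each environment is reweighted to a common label distribution [WV22].
- **IRM with free intercepts.** The same logits are optimal once each environment adds its own fitted intercepts. This amounts to learning the class weights.

Wang and Veitch [WV22] study domain shifts that are *Causally Invariant with Spurious Associations* (CISA). They find that IRM matches confounded-descendant problems and g-IRM matches anti-causal ones. The third constraint contains both, so it is valid under either structure.

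Validity only says that the invariant representation is feasible. We also need the constraint to reject representations that look invariant in training and stop being so in deployment. Weaker constraints should need more environments to do this. We ask how many more.

Our results are as follows.

1. We give a linear system that decides whether g-IRM extends from given training environments to all CISA environments, and we find the exact number of environments required. Once it extends, g-IRM coincides with $\phi(X)\perp E\mid Y$, where $E$ labels the environment.
2. We show that free intercepts cost at least one more environment whenever $k\ge3$. We determine the cost exactly for binary labels, for large $k$, and for label shift of full rank. In the remaining cases we determine the threshold up to a lower-order term.
3. We show that mixtures of the training domains can supply the additional environments. This consequence needs no assumption about the confounder.

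## 2 Certifying Invariance

Consider an idealized screening problem. Two clinics use the same test, which is sometimes inconclusive. They differ in disease prevalence and in how often the test is inconclusive. A positive result has the same likelihood ratio in both clinics, so the test satisfies g-IRM.

Now merge the clinics. Obtaining any conclusive result is evidence about which clinic the patient came from, and hence about the disease. The likelihood ratios change (see Appendix A). Thus g-IRM can hold in two environments and fail in their mixture, which cannot happen for IRM.

**Domain shift.** Under CISA, the environment acts only on the distribution of an unobserved confounder $U$. We take $U\in\{1,\dots,k\}$ and $Y\in\{1,\dots,C\}$, so that
$$P_e(X,Y)=\sum_u p_e(u)\,P_0(X,Y\mid U=u).$$
An *environment* is a strictly positive probability vector $p_e$, and $\mathcal E_{\rm all}$ is the set of all of them. A *design* is an $n\times k$ matrix $M$ whose rows are the training environments.

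Define $\pi_y\in\mathbb R^k$ by $\pi_y(u)=P_0(Y=y\mid U=u)$. The *rank of the label shift* is $r=\dim\operatorname{span}\{\pi_y\}$. The case $r=1$ means that there is no label shift, so we assume $r\ge2$. We also assume that $\pi_y(u)>0$ and that $P_e(Y=y\mid X)>0$ almost surely. The *feature mechanism* $P_0(X\mid Y,U)$ is otherwise arbitrary.

**Distributional invariance.** Let $\Phi_{\rm cond}$ be the set of measurable $\phi$ with $\phi(X)\perp U\mid Y$. Let $\Phi_{\rm suff}$ be the set with $Y\perp U\mid\phi(X)$. The counterfactually invariant part of $X$, written $X_z^\perp$, lies in $\Phi_{\rm cond}$ for anti-causal problems and in $\Phi_{\rm suff}$ for confounded-descendant problems [WV22]. The third CISA structure, confounded outcome, has no invariant risk minimizer in general, and we do not treat it.

**Risk minimizer invariance.** We use population cross-entropy risk and unrestricted real-valued logits. Logits are then optimal exactly when they give the conditional law of the label.

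**Definition 1.** For a set of environments $\mathcal E$, we write $\phi\in\Phi_{\rm free}(\mathcal E)$ if there are logits $w$ and intercepts $\tau$ such that
$$P_e(Y=y\mid\phi(X)=h)\ \propto\ \exp\big(w_y(h)+\tau_{e,y}\big)\qquad\text{for all }e\in\mathcal E. \tag{1}$$
Requiring $\tau=0$ gives $\Phi_{\rm IRM}(\mathcal E)$. Requiring $\tau_{e,y}=\log P_e(Y=y)$ gives $\Phi_{\rm g}(\mathcal E)$.

By Bayes' rule, $\Phi_{\rm g}$ is the g-IRM set of [WV22]. Their reference prior is absorbed into $w$.

**Definition 2.** Fix $\pi$. A design $M$ *certifies* a constraint $\Phi$ if $\Phi(M)=\Phi(\mathcal E_{\rm all})$ for every feature mechanism. The *threshold* $N(k,r)$ is the least $n$ such that, for every $\pi$ with $k$ states and rank $r$, almost every design with $n$ rows certifies $\Phi$.

The exceptional designs may depend on $\pi$, but not on the features or on $\phi$. This matters because the learner chooses $\phi$ after seeing the environments.

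## 3 Environment Thresholds

Let $\nu$ be the law of $\phi(X)$ when $U$ is uniform. Let $f_y(h)\in\mathbb R^k$ collect the densities of $P_0(\phi(X)\in dh,Y=y\mid U=u)$ with respect to $\nu$. Then, up to null sets:

- $\phi\in\Phi_{\rm cond}$ if and only if each $f_y(h)$ is a multiple of $\pi_y$;
- $\phi\in\Phi_{\rm suff}$ if and only if $f_1(h),\dots,f_C(h)$ are proportional.

The two sets are disjoint because $r\ge2$. Bayes' rule gives $\Phi_{\rm cond}\subset\Phi_{\rm g}(\mathcal E_{\rm all})$ and $\Phi_{\rm suff}\subset\Phi_{\rm IRM}(\mathcal E_{\rm all})$.

Write $\circ$ for the entrywise product, and $x_y=M\pi_y$ for the vector of training prevalences of class $y$. On the training environments, (1) reads
$$Mf_y(h)=e^{w_y(h)}\,a(h)\circ b_y, \tag{2}$$
where $a(h)\in\mathbb R^n$ is nonnegative and $b_y=(\exp\tau_{e,y})_e$.

### 3.1 IRM and Distributional Invariance

Suppose $M$ has rank $k$. If $\phi$ satisfies IRM in training, the vectors $Mf_y(h)$ are proportional, so $\phi\in\Phi_{\rm suff}$. If $\phi(X)\perp E\mid Y$ in training, then $Mf_y(h)$ is a multiple of $M\pi_y$, so $\phi\in\Phi_{\rm cond}$. Hence $k$ linearly independent environments certify both constraints.

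### 3.2 IRM with Rebalancing

This argument does not apply to g-IRM, because the rebalancing weights depend on the environment.

**Theorem 3.** Fix any $\pi$ with $k$ states and rank $r\ge2$.

1. $\Phi_{\rm g}(\mathcal E_{\rm all})=\Phi_{\rm cond}$.
2. A design $M$ certifies g-IRM if and only if the linear system
$$Mc_y=t\circ x_y\quad(y=1,\dots,C),\qquad t\in\mathbb R^n,\ c_y\in\mathbb R^k, \tag{3}$$
has only the *scalar* solutions $t=\lambda\mathbf 1$, $c_y=\lambda\pi_y$.
3. The threshold is
$$N_{\rm g}(k,r)=k+\Big\lceil\frac{k-1}{r-1}\Big\rceil .$$
Almost every design with at least this many environments certifies g-IRM. No design with fewer does.

So g-IRM is a strict relaxation of conditional invariance only when the training environments fail to certify it. Every extra representation it admits violates g-IRM itself in some CISA environment.

The formula comes from a count. A spurious feature may have a frequency $t_e$ that varies across environments, which gives $n-1$ degrees of freedom. Each of $r$ independent classes imposes $n-k$ linear conditions on these frequencies. The feature is exposed once $r(n-k)\ge n-1$.

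### 3.3 IRM with Free Intercepts

Now the learner may also adapt the intercepts to the spurious feature, and the problem is no longer linear.

**Theorem 4.** We have $\Phi_{\rm free}(\mathcal E_{\rm all})=\Phi_{\rm cond}\cup\Phi_{\rm suff}$. For $k\ge3$, the threshold satisfies the following.

1. If $k\ge1+r^3(r-1)/4$, then $N_{\rm free}(k,r)=N_{\rm g}(k,r)+1$. In particular, $N_{\rm free}(k,2)=2k$ for every $k\ge3$.
2. If $r=k$, then $N_{\rm free}(k,k)=N_{\rm g}(k,k)+2=k+3$.
3. For every $2\le r\le k$,
$$N_{\rm g}(k,r)+1\ \le\ N_{\rm free}(k,r)\ \le\ k+1+\min_{2\le\rho\le r}\max\Big\{\Big\lceil\frac{k-1}{\rho-1}\Big\rceil,\Big\lfloor\frac{\rho^3}{4}\Big\rfloor\Big\}.$$

The lower bounds already hold with $C=r$ classes. Taking $\rho=\min(r,1+\lceil k^{1/4}\rceil)$ gives $N_{\rm free}=N_{\rm g}+O(k^{3/4})$, uniformly in $r$.

Counting equations and unknowns would predict a cost of one environment in part 2 as well. That prediction fails for a geometric reason. Any $k+2$ general points of projective $(k-1)$-space lie on a rational normal curve. Along this curve the class prevalences are polynomials in one variable, and factoring them produces spurious intercepts. Most of the work in the upper bounds goes into excluding other coincidences of this kind.

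The failures below the thresholds affect the predictor that is actually learned.

**Proposition 5.** Let $M$ be a design that does not certify g-IRM.

1. There is an anti-causal CISA model in which the identity map satisfies the training constraint. In this model, every feasible predictor of least training risk is suboptimal on its own representation in almost every environment, even after its intercepts are refitted.
2. A single feature mechanism, not depending on $M$, has $\Phi_{\rm g}(M)\ne\Phi_{\rm g}(\mathcal E_{\rm all})$ for all such $M$.

Both statements hold for free intercepts on a non-null set of designs, with one environment fewer than the lower bounds of Theorem 4 and a suitable $\pi$.

### 3.4 Summary

For $k\ge3$, the following numbers of generic environments certify each constraint. The last two rows are exact.

| Constraint | Equivalent to | $r=2$ | $k\ge1+r^3(r-1)/4$ | $r=k$ |
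|---|---|---|---|---|
| IRM | $\Phi_{\rm suff}$ | $k$ | $k$ | $k$ |
| Conditional invariance | $\Phi_{\rm cond}$ | $k$ | $k$ | $k$ |
| g-IRM | $\Phi_{\rm cond}$ | $2k-1$ | $k+\lceil\frac{k-1}{r-1}\rceil$ | $k+1$ |
| Free intercepts | $\Phi_{\rm cond}\cup\Phi_{\rm suff}$ | $2k$ | $k+1+\lceil\frac{k-1}{r-1}\rceil$ | $k+3$ |

## 4 Consequences for Robust Prediction

### 4.1 The extra environments can be made by pooling

Any $k$ domains generate a family of mixtures, in which $U$ is the domain index. Our results therefore apply however the domains arose, provided the positivity conditions of Section 2 hold.

**Corollary 6.** Take $k\ge3$ domains with $C\ge2$ classes, put $r=\min(k,C)$, and add $m$ mixtures of them as further environments. For almost all label distributions and mixture weights, and for all feature mechanisms:

1. If $m\ge\lceil(k-1)/(r-1)\rceil$, then g-IRM on the enlarged collection is equivalent to $\phi(X)\perp E\mid Y$ on the original domains.
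2. If $k+m$ is at least an applicable upper bound in Theorem 4, then the free-intercept constraint on the enlarged collection holds exactly when $\phi(X)\perp E\mid Y$ or $Y\perp E\mid\phi(X)$ holds on the original domains.

When there are at least as many classes as domains, one random mixture suffices for g-IRM and three suffice for free intercepts.

### 4.2 Further Consequences

**The intercepts say how to deploy.** The intercepts in (1) are unique up to adding a function of $e$ and a function of $y$. For a certifying design they therefore equal, up to these terms, either $0$ or $\log P_e(Y=y)$. In the first case the predictor transfers unchanged. In the second it transfers after the usual prior correction.

**When g-IRM reaches the counterfactual ideal.** Certification gives distributional invariance, which is weaker than counterfactual invariance. Suppose, however, that the problem is anti-causal and $Y\perp X\mid X_z^\perp,U$. Every $\phi\in\Phi_{\rm cond}$ then satisfies
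$$P(\phi(X)\in\cdot\mid Y)=\int P(\phi(X)\in\cdot\mid X_z^\perp=s,U=1)\,P(X_z^\perp\in ds\mid Y).$$
So $\phi(X)$ can be simulated from $X_z^\perp$ and cannot have lower risk. For a certifying design, $X_z^\perp$ thus solves the g-IRM problem. Makar et al. [Mak+22] have related optimality results for an observed spurious factor.

## 5 Related Work

**Environment complexity.** Bounds on the number of environments are known for linear and Gaussian models [ABGL19, RRR21, Che+21, WSLZ22]. Kamath et al. [KTSS21] give conditions under which IRM invariance extends beyond the training environments. Our shift model is close to latent subgroup shift [Ala+23], and our bounds do not involve the dimension or form of the features. We know of no earlier threshold for g-IRM or for free intercepts.

**Unknown causal structure.** Behnam and Wang [BW26] avoid choosing a structure by taking a soft minimum of three kernel independence penalties. Slavutsky and Blei [SB26] learn representations with random environment intercepts. Condition (1) also says that the laws of $(\phi(X),Y)$ differ by factorizable joint shift [HYW21, Tas26]. Environment-specific intercepts are thus an existing idea. Our contribution is to determine when they enforce a causal invariance.

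**Collapsibility.** The free-intercept constraint says that odds ratios are constant across environments. Odds ratios survive every pooling of strata exactly when one of two conditional independences holds [DL86]; see also [Dav89]. Our descriptions of $\Phi_{\rm g}(\mathcal E_{\rm all})$ and $\Phi_{\rm free}(\mathcal E_{\rm all})$ are versions of this classical fact. Whittemore [Whi78] showed that surviving a single pooling is not enough. Our thresholds count how many generic poolings are needed.

**Products of codes.** Step 1 of Lemma 11 adapts arguments on entrywise products of linear codes due to Randriambololona [Ran15] and Mirandola and Zémor [MZ15]. We prove the case we need.

## 6 Conclusion

We have measured what rebalancing costs in IRM. It raises the number of environments needed to certify invariance from $k$ to $k+\lceil(k-1)/(r-1)\rceil$. Learning the rebalancing adds one or two more in the regimes we solve exactly, and pooling can supply all of the additional environments.

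Two questions remain. Our exact values agree with the formula $N_{\rm free}=\max(N_{\rm g}+1,k+3)$, but for intermediate ranks we prove only the bounds in Theorem 4(3). Also, our results concern exact population constraints. They do not say how many samples are needed to detect a violation.

## A Numerical Demonstration

We put numbers to the example of Section 2. Let $Y=\pm1$, with $P(Y=1)$ equal to $1/4$ in clinic 1 and $3/4$ in clinic 2. The test result is $Z\in\{-1,0,1\}$, where $0$ means inconclusive. Independently of $Y$, the test is conclusive with probability $0.1$ in clinic 1 and $0.9$ in clinic 2. A conclusive result equals $Y$ with probability $3/4$.

In the equal mixture of the clinics, the test is conclusive with probability $0.7$ given $Y=1$ and $0.3$ given $Y=-1$. The likelihood ratios of $Y=1$ against $Y=-1$ are as follows.

| | $Z=-1$ | $Z=0$ | $Z=1$ |
|---|---|---|---|
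| Either clinic | $1/3$ | $1$ | $3$ |
| Mixture | $7/9$ | $3/7$ | $7$ |

The order of the first two outcomes is reversed, so no intercept repairs the predictor. Here $k=r=2$ and $N_{\rm g}=3$.

## B Proofs

We use standard facts about semialgebraic sets [BCR98]:

- If the nonempty fibers of a semialgebraic map have dimension at most (at least) $d$, then the dimension of its domain is at most (at least) $d$ plus that of its image.
- Zariski closure preserves dimension, and the dimension of an irreducible real algebraic set is the transcendence degree of its function field.
- Sets of less than full dimension are null.

Throughout, $m=n-k$. For subspaces $A,B\subset\mathbb R^n$, we write $A\circ B$ for the span of their entrywise products.

### B.1 Reduction to two properties of a subspace

Let $V\subset\mathbb R^n$ have dimension $k$. Let $x_1,\dots,x_\rho\in V$ be positive and linearly independent, with $2\le\rho\le k$. Consider two properties.

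**(G)** If $t\circ x_i\in V$ for all $i$, then $t$ is constant.

**(F)** If positive vectors $a_i,b_i$ satisfy $a_i\circ b_i=x_i$ and $a_i\circ b_j\in V$ for all $i,j$, then the $a_i$ are all proportional or the $b_i$ are all proportional.

We say a property holds *generically* if it holds for almost every $n\times k$ matrix $Q$ whose first $\rho$ columns are positive. Here $V$ is the column space of $Q$, and the $x_i$ are those columns.

Call a set $R$ of classes *independent* if $(\pi_y)_{y\in R}$ is linearly independent. For such a set, complete these vectors to an invertible matrix $G$ and put $Q=MG$. Both properties are unaffected by positive rescaling of rows. A generic property therefore holds for $(\operatorname{col}M;(x_y)_{y\in R})$ for almost every design.

**Lemma 7.** Let $M$ be row-stochastic of rank $k$, with zero entries allowed. Fix $2\le\rho\le r$. If (G) and (F) hold for every independent set of $\rho$ classes, then $\Phi_{\rm free}(M)\subset\Phi_{\rm cond}\cup\Phi_{\rm suff}$.

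*Proof.* Let $\phi$ satisfy (2), and put $a_y=\int e^{w_y(h)}a(h)\,d\nu(h)$. Integrating (2) gives $a_y\circ b_y=x_y$, so $a_y$ is positive. Since $a(h)\circ b_j\in V$ almost everywhere, we also have $a_i\circ b_j\in V$.

Suppose that for some independent $R$ of size $\rho$, the vectors $(a_y)_{y\in R}$ are multiples of one positive vector $a_*$. Then $b_y\propto x_y/a_*$ for $y\in R$, so $(a(h)/a_*)\circ x_y\in V$. By (G), $a(h)$ is a multiple of $a_*$. For every class $y$, equation (2) now shows that $Mf_y(h)$ stays on one line as $h$ varies. That line contains its integral $M\pi_y$. Since $M$ is injective, $\phi\in\Phi_{\rm cond}$.

Otherwise, (F) makes the $b_y$ proportional within each such $R$. Two classes with non-proportional $\pi_y$ lie in a common $R$. Two classes with proportional $\pi_y$ are both non-proportional to some third class. Hence all $b_y$ are proportional. By (2) and injectivity, so are the $f_y(h)$, and $\phi\in\Phi_{\rm suff}$. ∎

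### B.2 Proof of Theorem 3

**Lemma 8.** If $(\rho-1)m\ge k-1$, then (G) holds generically.

*Proof.* For $Q$ of rank $k$, property (G) says that the system $Qc_i=t\circ x_i$ has a one-dimensional solution space. The dimension is always at least one, and the coefficients are polynomial in $Q$. It therefore suffices to find one real matrix $Q$, not necessarily positive, for which the dimension is one.

We have $\rho+m-1\le n-1\le\rho m$. So we can partition $\{2,\dots,n\}$ into $m$ nonempty blocks of size at most $\rho$, one of which has size exactly $\rho$. Choose $0\neq\xi_1\in\mathbb R^\rho$. In each block, choose linearly independent vectors $\xi_e\in\mathbb R^\rho$ that sum to $\xi_1$. Set $x_i(e)=\xi_e(i)$ and
$$V=\Big\{v:\ \sum_{e\in J}v_e=v_1\text{ for every block }J\Big\}.$$
Then $\dim V=k$, and the $x_i$ are independent elements of $V$. If all $t\circ x_i$ lie in $V$, then $\sum_{e\in J}(t_e-t_1)\xi_e=0$ for each block $J$. Hence $t$ is constant. ∎

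*Sufficiency.* Suppose (3) has only scalar solutions, and let $\phi\in\Phi_{\rm g}(M)$. Equation (2) with $b_y=x_y$ says that $t=a(h)$ and $c_y=e^{-w_y(h)}f_y(h)$ solve (3). So $f_y(h)$ is a multiple of $\pi_y$. This gives
$$\Phi_{\rm g}(M)\subset\Phi_{\rm cond}\subset\Phi_{\rm g}(\mathcal E_{\rm all})\subset\Phi_{\rm g}(M).$$
By Lemma 8 with $\rho=r$, the supposition holds for almost every design with $n\ge N_{\rm g}$. This proves part 1 and the positive halves of parts 2 and 3.

*Necessity.* Let $(t,c)$ be a non-scalar solution. Some $c_y$ is not a multiple of $\pi_y$, because $c_y=\lambda_y\pi_y$ forces $t=\lambda_y\mathbf 1$. Choose $\gamma_y\in[-\frac12,\frac12]$, not all equal. For $z\in\{-1,0,1\}$ and small $\eta>0$, define
$$P_0(Z=z,Y=y\mid U=u)=\tfrac13(1+z\gamma_y)\big(\pi_y(u)+\eta(3z^2-2)c_y(u)\big). \tag{4}$$
These numbers are positive and sum over $z$ to $\pi_y(u)$. By (3), each training environment has
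$$P_e(Z=z,Y=y)=\tfrac13(1+z\gamma_y)\big(1+\eta(3z^2-2)t_e\big)P_e(Y=y).$$
So the feature $Z$ satisfies g-IRM on $M$. It is not in $\Phi_{\rm cond}$, by the choice of $c$. This completes part 2. For later use, $Z$ is also outside $\Phi_{\rm suff}$ when $\eta$ is small, since the $\pi_y$ are not all proportional.

Finally, look for solutions in which $c_y$ is the image of $\pi_y$ under a linear map $\operatorname{span}\{\pi_y\}\to\mathbb R^k$. There are $n+rk$ unknowns and $rn$ equations. If $n<N_{\rm g}$, then $(r-1)n\le rk-2$. The solution space then has dimension at least two, whatever the design. ∎

### B.3 Upper bounds in Theorem 4

Let $\Sigma$ be the set of positive $\rho\times\rho$ matrices of rank one. It has dimension $2\rho-1$.

**Lemma 9.** Let $T$ be a linear space of $\rho\times\rho$ matrices with $\dim(T\cap\Sigma)=\rho+\delta$, where $\delta\ge0$. Then $\dim T\ge\rho(\delta+1)$. If equality holds, then $T=A_0\otimes\mathbb R^\rho$ or $T=\mathbb R^\rho\otimes A_0$ for some subspace $A_0$ of dimension $\delta+1$.

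*Proof.* Let $\mathcal C$ be an irreducible component of the Zariski closure of $T\cap\Sigma$, of dimension $\rho+\delta$. On $\mathcal C$ the matrix entries factor as $z_{ij}=a_ib_j$, where $a_i=z_{i1}/z_{11}$ and $b_j=z_{1j}$.

Choose a transcendence basis of the function field from among these generators. Say it contains $u-1$ of $a_2,\dots,a_\rho$ and $v$ of the $b_j$. Count $a_1=1$ as chosen too. Then $u,v\le\rho$ and $u+v=\rho+\delta+1$. The $uv$ products of a chosen $a_i$ with a chosen $b_j$ are distinct monomials, so these entries are linearly independent on $\mathcal C$. Hence
$$\dim T\ \ge\ \dim\operatorname{span}\mathcal C\ \ge\ uv\ =\ \rho(\delta+1)+(\rho-u)(\rho-v).$$

If $\dim T=\rho(\delta+1)$, then $\mathcal C$ spans $T$, every entry is a linear combination of these monomials, and $u=\rho$ or $v=\rho$.

Suppose $v=\rho$. For any $i$, write $a_ib_1=F_1$ and $a_ib_2=F_2$ as such combinations. Then $b_2F_1=b_1F_2$, so $b_1$ divides $F_1$. Thus $a_i$ is a linear combination of the $\delta+1$ chosen $a$'s, and $T=A_0\otimes\mathbb R^\rho$.

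Suppose $u=\rho$. For any $j$, write $b_j=F_1$ and $a_2b_j=F_2$. Then $F_2=a_2F_1$, so $F_1$ has degree zero in $a_2,\dots,a_\rho$. Thus $b_j$ is a linear combination of the $\delta+1$ chosen $b$'s, and $T=\mathbb R^\rho\otimes A_0$. ∎

**Lemma 10.** If $(\rho-1)(m-1)\ge k-1$ and $m>\rho^3/4$, then (F) holds generically.

*Proof.* The first hypothesis is equivalent to
$$\rho m\ge n+\rho-2. \tag{5}$$
A violation of (F) gives matrices $z_e=(a_i(e)b_j(e))_{i,j}\in\Sigma$ for $e=1,\dots,n$. Let $T$ be their span. Put $s=\dim T$ and $\rho+\delta=\dim(T\cap\Sigma)$. Row rank equals column rank, so the span $S\subset V$ of the vectors $a_i\circ b_j$ also has dimension $s$. Thus $\rho\le s\le k$.

The violating pairs $(z,Q)$ with given $(s,\delta)$ form a semialgebraic set. Suppose its projection to $Q$ has full dimension $nk$. We count dimensions in three steps.

- Some $s$ of the $z_e$ span $T$, and the others lie in $T\cap\Sigma$. So $z$ ranges over a set of dimension at most $s(2\rho-1)+(n-s)(\rho+\delta)$.
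- The tuple $z$ determines the first $\rho$ columns of $Q$. Choosing $V\supset S$ and then the other columns contributes $(k-s)m+k(k-\rho)=n(k-\rho)-m(s-\rho)$.
- Conjugating all $z_e$ by one positive diagonal matrix preserves $Q$, $s$, $\delta$ and the violation. So each nonempty fiber over $Q$ has dimension at least $\rho-1$.

With $\varepsilon=\rho-1-\delta\ge0$, these combine to give
$$m(s-\rho)\le(s-1)(\rho-1)+(n-s)\delta=(s-1)\varepsilon+(n-1)\delta. \tag{6}$$
By Lemma 9, the following three cases are exhaustive.

*Case 1: $\delta<0$.* Then (6) gives $(m-\rho)(s-\rho)\le\rho^2-\rho+1-n$. The left side is nonnegative, since $m>\rho^3/4\ge\rho$. The right side is negative, since $n>\rho+\rho^3/4\ge\rho^2$. This is a contradiction.

*Case 2: $\delta\ge0$ and $s=\rho(\delta+1)+\sigma$ with $\sigma\ge1$.* By (5), $(n-1)\delta\le\rho m\delta$. So (6) gives
$$m\sigma\le\big(\rho(\delta+1)+\sigma-1\big)\varepsilon\le\sigma\rho(\delta+1)\varepsilon\le\sigma\rho^3/4,$$
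where the last step uses $(\delta+1)+\varepsilon=\rho$. This contradicts $m>\rho^3/4$.

*Case 3: $\delta\ge0$ and $s=\rho(\delta+1)$.* Now $T$ has one of the two forms in Lemma 9. If $\delta=0$, the $a_i$ or the $b_i$ are all proportional, so there is no violation. Let $\delta\ge1$. The choice of $A_0$ has $(\delta+1)\varepsilon$ parameters, so the bound on the dimension of the set of $z$ improves to $(\delta+1)\varepsilon+n(\rho+\delta)$. Repeating the count gives
$$m\rho\delta\le(\delta+1)\varepsilon+n\delta-(\rho-1)=\delta(n+\varepsilon-1).$$
Since $\varepsilon\le\rho-2$, we get $\rho m\le n+\rho-3$. This contradicts (5). ∎

**Lemma 11.** If $\rho=k\ge3$ and $n=k+3$, then (F) holds generically.

*Proof.* Let $W=V^\perp$. A basis of $W$ assigns a point of $\mathbb R^3$ to each of the $n$ coordinates, and elements of $W$ are linear forms evaluated at these points. Generically, any three of the points are independent, and no nonzero quadratic form vanishes at six of them. Assume this. The vectors of $V$ supported in a set $I$ then form a space of dimension $\max(|I|-3,0)$.

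A violation of (F) gives spaces $A=\operatorname{span}\{a_i\}$ and $B=\operatorname{span}\{b_i\}$ of dimensions $\alpha,\beta\ge2$. Each contains a positive vector, and $A\circ B=V$.

*Step 1: $\alpha+\beta\le k$.* Every nonzero subspace $A'\subset\mathbb R^n$ with support $I$ satisfies
$$\dim(A'\circ W)\ge\min(|I|,\dim A'+2). \tag{7}$$
To see this, take a basis of $A'$ that is the identity on some $\dim A'$ coordinates. Select two more coordinates of $I$, or as many as remain. Vectors of $W$ take arbitrary values on any three coordinates. Multiplying them by the basis vectors therefore produces every unit vector on the selected coordinates.

Suppose $\alpha+\beta\ge k+1=n-2$. Since $A\circ W\perp B$, we have $\dim(A\circ W)\le n-\beta\le\alpha+2$. Also $\alpha\le k$, so (7) forces $\dim(A\circ W)=\alpha+2=n-\beta$.

Choose $\alpha-2$ coordinates that are independent on $A$, and let $A'\subset A$ be the plane on which they vanish. Let $I$ be the support of $A'$ and $J$ its complement, so that $|J|\ge\alpha-2$. Since $A'\circ b_1\subset V$, we have $|I|\ge5$, and so $\dim(A'\circ W)\ge4$.

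The restriction of $A$ to $J$ has dimension $\alpha-2$ and support $J$. (If $\alpha=2$, then $J$ is empty.) The space $A'\circ W$ vanishes on $J$. Applying (7) to the restriction gives
$$\alpha+2\ge\dim(A'\circ W)+\min(|J|,\alpha).$$
Hence $|J|=\alpha-2$, $\dim(A'\circ W)=4$, and $|I|=\beta+4\ge6$.

Let $a,a'$ be a basis of $A'$. There are then two independent pairs $(\omega_i,\omega_i')\in W^2$ with $a\circ\omega_i+a'\circ\omega_i'=0$. The quadratic form $\omega_1\omega_2'-\omega_1'\omega_2$ vanishes on $I$, so it is zero. By unique factorization, a singular $2\times2$ matrix of linear forms has dependent rows or dependent columns over $\mathbb R$. The rows are independent, so $(\omega_1,\omega_1')=(c\omega,c'\omega)$ with $\omega\ne0$ and $(c,c')\ne0$.

Thus $\omega\circ(ca+c'a')=0$. But $\omega$ has at most two zeros, while $ca+c'a'$ has at least four nonzero entries because its product with $b_1$ lies in $V$. This contradiction proves Step 1.

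*Step 2: counting pairs of subspaces.* Fix $\omega_1,\omega_2\in\mathbb R^n$ such that $\omega_1$ has no zeros and $t=\omega_2/\omega_1$ has distinct entries. We claim that the pairs $(A,B)$ with $A\circ B\perp\omega_1,\omega_2$ form a set of dimension at most $(\alpha+\beta)(n-\alpha-\beta)$.

Represent $A$ and $B$ by basis matrices, and write $D_v=\operatorname{diag}(v)$. The conditions are $A^\top D_{\omega_l}B=0$ for $l=1,2$. A linear dependence among their differentials is a pair of $\alpha\times\beta$ matrices satisfying
$$A\Lambda_1=-D_tA\Lambda_2,\qquad B\Lambda_1^\top=-D_tB\Lambda_2^\top .$$
Then $A\Lambda_2B^\top$ commutes with $D_t$, so it is diagonal. A nonzero diagonal entry would put a coordinate vector in both $A$ and $B$, contradicting $A^\top D_{\omega_1}B=0$. So $\Lambda_2=0$, and then $\Lambda_1=0$.

The $2\alpha\beta$ differentials are thus independent, and the matrices form a manifold of dimension $n(\alpha+\beta)-2\alpha\beta$. Subtracting $\alpha^2+\beta^2$ for the choice of bases proves the claim.

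*Step 3: counting violations.* Put $g=k+1-\alpha-\beta$, which is at least one by Step 1. Consider tuples $(\omega_1,\omega_2,\omega_3,A,B,Q)$ in which $A\circ B=V$, each column of $Q$ is a product of an element of $A$ and an element of $B$, and the $\omega_l$ are a basis of $W$ as in Step 2.

Choose in turn $(\omega_1,\omega_2)$, then $(A,B)$, then $\omega_3\in(A\circ B)^\perp$, then the $k$ columns. Each column has at most $\alpha+\beta-1=k-g$ parameters. The tuples therefore form a set of dimension at most
$$2n+(k+1-g)(g+2)+3+k(k-g).$$

Each nonempty fiber over $Q$ has dimension at least $9+(n-1)$. The term $9$ comes from the basis of $W$, since a generic basis meets the conditions of Step 2. The term $n-1$ comes from replacing $(A,B)$ by $(d\circ A,d^{-1}\circ B)$ for positive $d$. Only constant $d$ fix the pair. Otherwise $d\circ V=V$ would split $V$ over two complementary nonempty supports, contrary to the dimension formula at the start of the proof.

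Subtracting, the violating $Q$ form a set of dimension at most $nk-g(g+1)<nk$. ∎

Lemmas 7, 8 and 10 show that $\Phi_{\rm free}(M)\subset\Phi_{\rm cond}\cup\Phi_{\rm suff}$ for almost every design whose size is the upper bound in part 3. This argument also applies when $k=2$. Since
$$\Phi_{\rm cond}\cup\Phi_{\rm suff}\subset\Phi_{\rm free}(\mathcal E_{\rm all})\subset\Phi_{\rm free}(M),$$
we obtain both the description of $\Phi_{\rm free}(\mathcal E_{\rm all})$ and that upper bound. The upper bound in part 1 is the case $\rho=r$. Using Lemma 11 in place of Lemma 10 gives the upper bound in part 2.

### B.4 Lower bounds in Theorem 4

Adding environments preserves certification. It therefore suffices to find a nonempty open set of failing designs just below each claimed bound. We take $C=r$.

**Lemma 12.** Let $M$ be positive of rank $k$. Suppose positive vectors $a_y,b_y$ satisfy $a_y\circ b_y=M\pi_y$ and $a_i\circ b_j\in M\mathbb R^k_{>0}$ for all $i,j$. Suppose also that the $a_y$ span a plane and that the $b_y$ are not all proportional. Then, once the rows of $M$ are normalized, some binary feature lies in $\Phi_{\rm free}(M)$ but not in $\Phi_{\rm cond}\cup\Phi_{\rm suff}$.

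*Proof.* Absorb the normalization into the $b_y$. The $a_y$ generate a pointed cone in their plane. Choose positive $a^+,a^-$ in this plane, just outside the two edges of the cone, so that $a^\pm\circ b_y\in M\mathbb R^k_{>0}$ still holds. Then $a_y=\gamma_y^+a^++\gamma_y^-a^-$ with $\gamma_y^\pm>0$.

Define $f_y(\pm)$ by $Mf_y(\pm)=\gamma_y^\pm\,a^\pm\circ b_y$. These vectors are positive and sum to $\pi_y$, so they define a feature $Z\in\{+,-\}$. It satisfies (2). It is not in $\Phi_{\rm cond}$, because $a^+$ and $a^-$ are not proportional. It is not in $\Phi_{\rm suff}$, because the $b_y$ are not all proportional. ∎

**The case $k>r$, with $n=N_{\rm g}$.** Here $(r-1)(m-1)\le k-2$, so $n\ge r(m-1)+3$. Also $m\ge2$. We build one special design and then perturb it.

Fix $t\in\mathbb R^n$ with distinct positive entries. Let $\mathcal P_j\subset\mathbb R^n$ consist of the polynomials of degree at most $j$, evaluated at $t$. Choose disjoint sets of coordinates $I_0,I_1,\dots,I_{m-1}$, where $|I_0|=3$ and the others have size $r$.

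For $l\ge1$, let $\omega_l$ be the divided-difference functional on $I_0\cup I_l$. It is nonzero exactly on this set, and it annihilates $\mathcal P_{r+1}$. Let $\omega_0$ be a divided difference on $r+2$ coordinates. It annihilates $\mathcal P_r$ but not $t^{r+1}$. These $m$ vectors are independent, so their orthogonal complement $V$ has dimension $k$. It contains $\mathcal P_r$.

Choose an isomorphism $L:\mathbb R^k\to V$ that maps $\operatorname{span}\{\pi_y\}$ onto $\mathcal P_{r-1}$ and maps $\mathbf 1=\sum_y\pi_y$ to $t^{r-1}$. Define
$$M_0v=L\big((1-\eta)\bar v\mathbf 1+\eta v\big),$$
where $\bar v$ is the mean entry of $v$. For small $\eta>0$, the matrix $M_0$ is positive with column space $V$. The vectors $x_y=M_0\pi_y$ form a basis of $\mathcal P_{r-1}$, and each has degree exactly $r-1$.

Consider the equations
$$Mc_y-t\circ M(\pi_y-\theta_yc_y)=0,\qquad y=1,\dots,r, \tag{8}$$
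in unknowns $t\in\mathbb R^n$, $\theta\in\mathbb R^r$ and $c_y\in\mathbb R^k$. At $M=M_0$ they have a solution with our chosen $t$ and $\theta=0$, because $t\circ x_y\in V$. The derivative in the unknowns at this solution is
$$(\dot t,\dot\theta,\dot c)\mapsto\big(M_0\dot c_y-\dot t\circ x_y+\dot\theta_y\,t^2\circ x_y\big)_y .$$

We check that it is surjective. A tuple $(v_y)$ orthogonal to its image satisfies
$$v_y=\sum_l\lambda_{yl}\omega_l,\qquad \langle v_y,t^2\circ x_y\rangle=0,\qquad\sum_yv_y\circ x_y=0 .$$
The second condition gives $\lambda_{y0}=0$. Restricted to $I_l$, the third says that $\sum_y\lambda_{yl}x_y\in\mathcal P_{r-1}$ has $r$ zeros. So every $\lambda_{yl}$ vanishes.

By the implicit function theorem, (8) has a nearby solution for every $M$ near $M_0$. Put $a_y=\mathbf 1+\theta_yt$ and $b_y=M(\pi_y-\theta_yc_y)$. Then (8) gives
$$a_i\circ b_j=M\big(\pi_j+(\theta_i-\theta_j)c_j\big).$$
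Since $\theta$ is small, the positivity conditions of Lemma 12 hold and the $b_y$ are independent.

If the $\theta_y$ are not all equal, Lemma 12 applies. If they all equal $\theta_1$, then $t/(1+\theta_1t)$ and the $c_y$ form a non-scalar solution of (3), and construction (4) applies. In either case the normalized design fails to certify free intercepts. Hence $N_{\rm free}\ge N_{\rm g}+1$.

**The case $k=r\ge3$, with $n=k+2$.** The polynomials
$$g_y(s)=\prod_{i\in\{1,\dots,k\}\setminus\{y\}}(s+i)=\sum_{u=1}^kH_{uy}s^{u-1}$$
are linearly independent and have positive coefficients. Put $d_u=\sum_yH_{uy}$ and $\pi_y(u)=H_{uy}/d_u$. For distinct positive $t_e$, put $M_0(e,u)=d_ut_e^{u-1}$. Then $M_0\pi_y=g_y(t)$.

Let $\omega(t)_e=1/\prod_{e'\ne e}(t_e-t_{e'})$. This vector annihilates polynomials of degree at most $k$, so $\omega(t)$ and $\omega(t)\circ t$ span $(\operatorname{col}M_0)^\perp$. For $M$ near $M_0$, the space $(\operatorname{col}M)^\perp$ has a nearby basis. We can write it as $\omega',\ \omega'\circ t'$ with $t'$ near $t$. Therefore
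$$\operatorname{col}M=\{v\circ g(t'):\deg g\le k-1\},\qquad v=\omega(t')/\omega',$$
and $v$ is near $\mathbf 1$.

It follows that $M\pi_y=v\circ\tilde g_y(t')$ for polynomials $\tilde g_y$ near $g_y$. The roots of $g_y$ are real and simple, so the same holds for $\tilde g_y$. Let $a_y$ be a linear factor of $\tilde g_y$ evaluated at $t'$. We take the factor near $s+2$ for $y=1$, and the factor near $s+1$ otherwise. Put $b_y=M\pi_y/a_y$.

Each $a_i\circ b_j$ lies in $\operatorname{col}M$. Its coefficient vector is positive at $M_0$, where it comes from a product of $k-1$ factors with positive coefficients. By continuity it stays positive nearby. The $a_y$ span a plane. The $b_y$ are not all proportional, since the products $a_y\circ b_y$ span $k\ge3$ dimensions. Lemma 12 now gives $N_{\rm free}(k,k)\ge k+3$. This completes the proof of Theorem 4. ∎

### B.5 Proof of Proposition 5

Let $Z$ be the feature from (4) or from Lemma 12. In both constructions, different values of $Z$ give different label posteriors in the training environments.

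For part 1, generate a binary variable $X_z^\perp$ from $Y$ alone, with generic conditional probabilities, and set $X=(X_z^\perp,Z)$. This is an anti-causal CISA model that includes the permitted edge $Y\to Z$. Appending $X_z^\perp$ multiplies the vectors $f_y$ by positive scalars. So the identity map remains feasible and remains outside $\Phi_{\rm cond}\cup\Phi_{\rm suff}$.

The identity attains the Bayes risk in every training environment. Distinct values of $X$ have distinct posteriors, so every feasible representation of least risk is injective. Its logits satisfy (1) in a new environment $e$, for some intercepts, exactly when the matrix $\big(P_e(x,y)e^{-w_y(\phi(x))}\big)_{x,y}$ has rank one. This is a polynomial condition on $p_e$. By Theorem 4 it fails somewhere, and so it fails almost everywhere.

For part 2, let $\Delta$ equal $(U,Y)$ with probability $1-\kappa$ and be uniform on all pairs otherwise. Let $X$ consist of $\Delta$ and an independent uniform variable on $[0,1]$. Suppose the kernel $K(z\mid u,y)$ of $Z$ has all entries at least $\kappa$, and let $\bar K$ be its average over $(u,y)$. A function of $X$ can apply the kernel $(K-\kappa\bar K)/(1-\kappa)$ to $\Delta$. The output has conditional law $K$ given $(U,Y)$.

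In (4), taking $\eta$ small makes every entry of $K$ at least $1/12$. So $\kappa=1/12$ works for all designs that fail to certify g-IRM. For free intercepts, each design in Section B.4 is covered by $\kappa=1/j$ for some integer $j\ge2$. One such $j$ must cover a non-null set. ∎

### B.6 Proof of Corollary 6

The enlarged design is $M=\binom{I_k}{\Gamma}$, where $\Gamma$ contains the mixture weights. Almost every $\pi$ has rank $r=\min(k,C)$.

Fix a set $R$ of $\rho\le r$ classes. Let $G=(\pi_R,G')$ be an invertible $k\times k$ matrix, and let $D$ be a positive diagonal matrix. The map $(D,\pi,G',\Gamma)\mapsto Q=DMG$ is a submersion. Indeed, rescaling the rows of the stochastic matrices $\pi$ and $\Gamma$ parametrizes all positive matrices, and $G'$ varies over an open set.

The preimage of a null set under a submersion is null. Whether (G) or (F) holds does not depend on $D$ or $G'$. By Fubini's theorem, Lemmas 8, 10 and 11 therefore hold for almost every $(\pi,\Gamma)$.

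Part 1 now follows from the sufficiency argument in Section B.2, and part 2 follows from Lemma 7. Neither argument needs the entries of $M$ to be strictly positive. ∎
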